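\documentclass{article}
\usepackage{a4,amssymb,amsmath}
\def\eins{{\bf 1}}
\def\T{^{\sf T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cc}{{\bf c}}
\newcommand{\TT}{{\cal T}}
\newcommand{\II}{{\cal I}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qed}{\qquad\mbox{$\square$}\par\medskip}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]

\begin{document}
\title{Variable-Stepsize Implicit Peer Triplets of Order $s+1$\\
in ODE Constrained Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lang and Schmitt proved order $s-1$ for variable-stepsize Peer triplets with
$s\le4$ stages in optimal control. We show that for every $s\ge4$ and any
prescribed bounds on the stepsize ratios there is an $s$-stage triplet of
order $s+1$ with positive weights and a diagonally implicit standard method.
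This order holds for the final state, the objective and the initial adjoint.
After an explicit local correction it holds for state and adjoint at all grid
points. The reduced optimality system is assumed to be smooth with a
nonsingular linearization, and the estimates are not uniform in the stiffness.
Neither a short horizon nor a smooth grid is needed. The same convergence
theorem yields approximations of order four from the published third-order
triplets without further function evaluations. The stages of the new triplets
have forward and adjoint orders $r,q$ with $r+q=s+2$. We prove that this is
the maximum for a fixed triangular stage matrix and fixed nonzero weights, and
we confirm the conjecture that $r=q=s-1$ is impossible for $s\ge6$. A
four-stage example of order five is stable on the negative real axis.
\end{abstract}

\section{Introduction}
Implicit Peer triplets were developed by Lang and Schmitt
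\cite{LS22,LS24,LS25} for the optimal control problem
\begin{align}\label{ocp}
 \text{minimize } C\big(y(T)\big)\quad\text{subject to}\quad
 y'=f(y,u),\quad u(t)\in U_{ad},\quad y(0)=y_0,
\end{align}
where $y(t)\in\R^m$ and $U_{ad}\subset\R^d$ is closed and convex. The methods
combine high stage order with sequentially computable stages in the inner
steps, and their discrete adjoints are accurate as well.

Under the control uniqueness property of Hager \cite{Ha}, the control is
locally a function $u(y,p)$ of state and adjoint. The optimality conditions
then become a boundary value problem for $z=(y,p)$,
\begin{align}\label{bvp}
 z'=F(z):=\begin{pmatrix}g(z)\\ \phi(z)\end{pmatrix},\qquad
 y(0)=y_0,\quad p(T)=\psi\big(y(T)\big),
\end{align}
with $g=f(y,u(y,p))$, $\phi=-\nabla_yf(y,u(y,p))\T p$ and $\psi=\nabla C\T$.
We fix a solution $z$, put $J(t)=F'(z(t))$, and make two assumptions.
\begin{itemize}
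\item[(A1)] Near the solution, $C$ is of class $C^3$ and $F$ is of class
 $C^{\nu+1}$, where $\nu$ is the order to be proved.
\item[(A2)] The linearized problem $\eta'=J\eta$, $\eta^y(0)=0$,
 $\eta^p(T)=\psi'(y(T))\eta^y(T)$ has only the solution $\eta=0$.
\end{itemize}
Assumption (A1) will usually exclude changes in the set of active control
constraints.

The main result of \cite[Theorem 6.1 and Lemma 6.1]{LS25} concerns $s$-stage
triplets whose forward and adjoint local orders are $r=q=s-1\le3$. It gives
global order $s-1$ if $C$ is at most quadratic and the products of $T$ with
the Lipschitz constants are small. For three of the four triplets constructed
there, the grid also has to be smooth. A count of parameters led to the
conjecture, stated after \cite[Lemma 3.2]{LS25}, that $r=q=s-1$ cannot be
attained for $s\ge6$. Two of the third-order triplets were later adapted to
large problems \cite{LS26a}. Stiff norm estimates are derived in \cite{LS26b},
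which also contains methods of order $s+1\le5$ for initial value problems.
Those methods have stepsize-dependent stage matrices and are not designed to
satisfy adjoint order conditions. For the coupled problem \eqref{bvp} we know
of no published variable-stepsize triplet with a proven order above three.

We prove the following results.
\begin{itemize}
\item Forward and adjoint orders add up. Under (A1) and (A2), a strongly
 zero-stable triplet with $r,q\ge2$ and $|r-q|\le1$ has order $\nu=r+q-2$, and
 order $\nu=r+q-1$ under one more quadrature condition. This holds at both end
 points and, after an explicit local correction, at all grid points
 (Theorem~\ref{Tconv}). The published triplets have $\nu\ge4$.
\item For every $s\ge4$ and every compact range of positive stepsize ratios
 there is such a triplet with positive weights, $r+q=s+2$ and $\nu=s+1$
 (Theorem~\ref{Tex}).
\item In the class of \cite{LS25}, nonzero weights imply $r+q\le s+2$.
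 The conjecture above is true, even if zero weights are admitted
 (Theorem~\ref{Tbar}).
\end{itemize}
The higher order is not claimed for the stage values, for which we obtain the
orders $r$ and $q$. As in \cite{LS25}, the constants depend on derivatives of
$F$. In contrast to \cite{LS25}, our bounds use the largest stepsize and are
not localized. For general $s$ the coefficients may be large, and we do not
claim $A(\alpha)$-stability.

The order $r+q-1$ is a two-step counterpart of Butcher's theorem on the
simplifying assumptions \cite{Bu64}. Our proof uses duality, an idea known
from nodal superconvergence of Galerkin methods \cite{DD} and from functional
superconvergence of summation-by-parts schemes \cite{BZ,HZ}. The local
correction is a finishing procedure in the spirit of effective order
\cite{Bu69}, and the preliminary existence argument follows Keller \cite{Ke}.

Section~\ref{Smeth} fixes the notation. Order conditions and the barrier are
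treated in Section~\ref{Scons}, and zero-stability in Section~\ref{Sfam}.
The triplets are constructed in Section~\ref{Sdes}. Section~\ref{Sconv}
contains the convergence proof, and Section~\ref{Ssum} a summary.

\section{Implicit Peer two-step methods with variable stepsizes}\label{Smeth}
Fix $\Sigma=[\underline\sigma,\bar\sigma]$ with
$0<\underline\sigma<1<\bar\sigma$. We consider grids
$0=t_0<\dots<t_{N+1}=T$ with $h_n=t_{n+1}-t_n$, $H=\max h_n$ and
$\sigma_n=h_n/h_{n-1}\in\Sigma$. Constants in $O(\cdot)$ never depend on the
grid or on $n$. The nodes $\cc=(c_1,\dots,c_s)\T$ are distinct, and
$Z_{ni}=(Y_{ni},P_{ni})$ approximates $z$ at $t_{ni}=t_n+c_ih_n$.
Functions and powers act stage by stage, $\eins$ is a vector of ones of
suitable length, and Kronecker products with identities are suppressed.

The discrete boundary value problem is
\begin{align}\label{scheme}
 \begin{aligned}
 A_nY_n&=B_nY_{n-1}+h_nKg(Z_n),\\
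 A_n\T P_n&=B_{n+1}\T P_{n+1}-h_nK\phi(Z_n),
 \end{aligned}\qquad 0\le n\le N.
\end{align}
Here $K=\diag(\kappa_i)$, all $A_n\in\R^{s\times s}$ are nonsingular,
$A_n=A$ is lower triangular for $0<n<N$, and $B_n=B(\sigma_n)$ for
$1\le n\le N$ with a bounded function $B$ on $\Sigma$. The boundary conditions
are included through vectors $a,w\in\R^s$ and the conventions
\[
 B_0=a,\quad Y_{-1}=y_0,\qquad B_{N+1}=w\T,\quad P_{N+1}=\psi(w\T Y_N).
\]
The \emph{standard method} $(A,B(\sigma),K)$ and the two boundary methods
form the \emph{triplet}. For positive weights $\kappa_i$, \eqref{scheme} is
the optimality system of the discretized problem \eqref{ocp} after elimination
of the controls \cite{LS25}. Like \cite{LS26a}, we use the same $K$ in all
steps. Full weight matrices in the boundary steps are considered in
Remark~\ref{Rfull}.

\section{Consistency}\label{Scons}
\subsection{Order conditions}
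Let $\Pi_k$ denote the polynomials of degree less than $k$, and let
$V_k=(\eins,\cc,\dots,\cc^{k-1})$. For a function $v$ we write
$[v]_n=(v(t_{ni}))_{i=1}^s$ if $0\le n\le N$, and $[v]_{-1}=v(0)$,
$[v]_{N+1}=v(T)$. If some nodes lie outside $[0,1]$, solutions are continued
slightly beyond $[0,T]$. The residuals are
\[
 \rho_n(v)=A_n[v]_n-B_n[v]_{n-1}-h_nK[v']_n,\qquad
 \rho_n^\dagger(\xi)=A_n\T[\xi]_n-B_{n+1}\T[\xi]_{n+1}+h_nK[\xi']_n.
\]
The triplet has the \emph{order pair} $(r,q)$, $2\le r,q\le s$, if on all
grids $\rho_n$ vanishes on $\Pi_r$ and $\rho_n^\dagger$ on $\Pi_q$, and if the
normalization $\eins\T A\eins=1$ holds. For smooth functions we then have
$\rho_n(v)=O(h_n^r)$ and $\rho_n^\dagger(\xi)=O(h_n^q)$. With
\[
 m_i:=A\T(\cc-\eins)^i+iK(\cc-\eins)^{i-1},
\]
the conditions on the standard method are
\begin{align}
 B(\sigma)(\cc-\eins)^j&=\sigma^j\big(A\cc^j-jK\cc^{j-1}\big),&&0\le j<r,\label{OCf}\\
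 (\cc^i)\T B(\sigma)&=\sigma^{-i}m_i\T,&&0\le i<q.\label{OCa}
\end{align}
The remaining ones state that, for $v\in\Pi_r$ and $\xi\in\Pi_q$,
\begin{align}\label{OCb}
 \begin{aligned}
 A_0v(\cc)&=v(0)a+Kv'(\cc),&\qquad V_q\T A_0&=V_q\T A,\\
 A_N\T\xi(\cc)&=\xi(1)w-K\xi'(\cc),& A_NV_r&=AV_r.
 \end{aligned}
\end{align}
We shall use the bilinear form of the discontinuous Galerkin method,
\[
 \langle\xi,v\rangle:=\xi(0)v(0)+\int_0^1\xi v'\,dt=\xi(1)v(1)-\int_0^1\xi'v\,dt.
\]
It is nondegenerate on $\Pi_r\times\Pi_r$, as the test functions $\xi=tv'$ and
$\xi=1$ show. The next lemma restates \cite[Lemma 3.1, Corollary 3.1]{LS25}.

\begin{lemma}\label{Lstruct}
For a standard method with order pair $(r,q)$, the quadrature rule
$(c_i,\kappa_i)$ on $[0,1]$ is exact on $\Pi_{r+q-2}$, and
\begin{align}\label{dG}
 \xi(\cc)\T Av(\cc)=\langle\xi,v\rangle,\qquad \xi\in\Pi_q,\ v\in\Pi_r.
\end{align}
For a triplet with this order pair, the same polynomials satisfy
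\begin{align}\label{flux}
 [\xi]_n\T B_n[v]_{n-1}=\xi(t_n)v(t_n),\qquad 0\le n\le N+1.
\end{align}
\end{lemma}
{\bf Proof:}
By \eqref{OCf} and \eqref{OCa}, $(\cc^i)\T B(\sigma)(\cc-\eins)^j$ is a constant
multiple of both $\sigma^j$ and $\sigma^{-i}$. So it vanishes unless $i=j=0$,
where it is one. This is \eqref{flux} for $1\le n\le N$. Inserting it into
\eqref{OCf} and \eqref{OCa} gives
\[
 \xi(\cc)\T Av(\cc)=\xi(0)v(0)+\sum_i\kappa_i(\xi v')(c_i)
 =\xi(1)v(1)-\sum_i\kappa_i(\xi'v)(c_i).
\]
Hence all $(\xi v)'$ are integrated exactly. They span $\Pi_{r+q-2}$, and
\eqref{dG} follows. Finally, \eqref{OCb} gives $a=A_0\eins$, $w=A_N\T\eins$,
and then $\xi(\cc)\T a=\langle\xi,1\rangle=\xi(0)$ and
$w\T v(\cc)=\langle1,v\rangle=v(1)$. \qed

From now on,
\begin{align}\label{nu}
 \nu:=\begin{cases}r+q-1&\text{if the quadrature rule is exact on }\Pi_{r+q-1},\\
 r+q-2&\text{otherwise.}\end{cases}
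\end{align}
The next lemma is the source of the higher order: when a residual is tested
with a smooth function, it telescopes up to $O(h_n^{\nu+1})$. Let
$T_n^kv\in\Pi_k$ be the Taylor polynomial of $v$ at $t_n$.

\begin{lemma}\label{Ltel}
Let the triplet have the order pair $(r,q)$. For $\xi,v\in C^{\nu+1}$ put
\[
 \Lambda_n=[\xi]_n\T B_n[v-T_n^rv]_{n-1},\qquad
 \Lambda_n^\dagger=[\xi-T_n^q\xi]_n\T B_n[v]_{n-1}.
\]
Then, for $0\le n\le N$,
\[
 [\xi]_n\T\rho_n(v)=\Lambda_{n+1}-\Lambda_n+O(h_n^{\nu+1}),\qquad
 [v]_n\T\rho_n^\dagger(\xi)=\Lambda_n^\dagger-\Lambda_{n+1}^\dagger+O(h_n^{\nu+1}).
\]
\end{lemma}
{\bf Proof:}
Let $b_n=[\xi]_n\T B_n[v]_{n-1}-\xi(t_n)v(t_n)$. In the following difference
$A_n$ cancels, and the terms with $K$ form the quadrature of $(\xi v)'$:
\begin{align}\label{sbp}
 [\xi]_n\T\rho_n(v)-[v]_n\T\rho_n^\dagger(\xi)=b_{n+1}-b_n+O(h_n^{\nu+1}).
\end{align}
The bilinear form $d(\xi,v)=[\xi]_n\T\rho_n(v)-\Lambda_{n+1}+\Lambda_n$ is to be
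estimated. If $\xi\in\Pi_q$, then $\rho_n^\dagger(\xi)=0$, and
$b_k=\Lambda_k$ for all $k$ by \eqref{flux}. So \eqref{sbp} gives
$d(T_n^q\xi,v)=O(h_n^{\nu+1})$ for any smooth $\xi$. Each of the three terms of
$d(\xi-T_n^q\xi,v)$ is a product of factors $O(h_n^q)$ and $O(h_n^r)$, and
$r+q\ge\nu+1$. This proves the first formula. For the second, split
$v=T_n^rv+(v-T_n^rv)$ and use that $\rho_n(v)=0$ and $b_k=\Lambda_k^\dagger$
for $v\in\Pi_r$. \qed

\subsection{An order barrier for the standard method}
Triangularity is conveniently expressed in two Newton bases. Let
\[
 \omega(t)=\prod_{l=1}^s(t-c_l),\qquad \omega_j(t)=\prod_{l<j}(t-c_l),\qquad
 \pi_i(t)=\prod_{l>i}(t-c_l).
\]
The matrices $(\pi_i(c_l))_{i,l}$ and $(\omega_j(c_l))_{l,j}$ are lower
triangular and nonsingular. Hence $A$ is lower triangular if and only if
\begin{align}\label{Atil}
 \tilde A=\big(\pi_i(\cc)\T A\,\omega_j(\cc)\big)_{i,j=1}^s
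\end{align}
is, and then $\tilde a_{ii}=a_{ii}\omega'(c_i)$. Condition \eqref{dG} is
equivalent to
\begin{align}\label{presc}
 \tilde a_{ij}=\langle\pi_i,\omega_j\rangle\qquad\text{for } i\ge s-q+1,\ j\le r.
\end{align}
For constant stepsizes, the range $r+q>s+2$ was noticed in
\cite[Section 4.1.1]{LS24} to cause difficulties for the boundary methods.
For variable stepsizes it leads to a barrier.

\begin{theorem}\label{Tbar}
a) A standard method with order pair $(r,q)$ has $\kappa_i=0$ for
$s-q+2\le i\le r-1$. In particular, $r+q\le s+2$ if $K$ is nonsingular.\\
b) For $s\ge6$ there is no standard method with $r=q=s-1$.
\end{theorem}
{\bf Proof:}
a) For such an $i$, the zero entries $\tilde a_{i,i+1}$ and $\tilde a_{i-1,i}$
are covered by \eqref{presc}. Since $r+q-2>s$, the quadrature rule is exact
for $\pi_i\omega_i$. Therefore
\[
 0=\langle\pi_i,(t-c_i)\omega_i\rangle-\langle(t-c_i)\pi_i,\omega_i\rangle
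 =\int_0^1\pi_i\omega_i\,dt=\kappa_i\omega'(c_i).
\]
b) By a), only $\kappa_1,\kappa_2,\kappa_{s-1},\kappa_s$ can be nonzero, while
the rule is exact on $\Pi_{2s-4}$. This is impossible for $s\ge7$.

For $s=6$ the nodes $c_1,c_2,c_5,c_6$ must be the Gauss nodes. We move the
interval to $[-1,1]$, so that $\omega_3\pi_4=t^4-\frac67t^2+\frac3{35}$ is
orthogonal to $\Pi_4$. Let $\zeta=(t-c_3)(t-c_4)$. The equations
$\tilde a_{23}=\tilde a_{24}=\tilde a_{25}=0$ say that
$\langle\zeta\pi_4,v\omega_3\rangle=0$ for all $v\in\Pi_3$. We average the two
expressions for the form and use the orthogonality to obtain $\ell(\zeta v)=0$,
where
\[
 \ell(v)=\frac4{35}\big(v(1)+v(-1)\big)
 +\frac12\int_{-1}^1(\pi_4\omega_3'-\pi_4'\omega_3)\,v\,dt.
\]
With $\ell_k=\ell(t^k)$, the determinant $\Delta=\det(\ell_{i+j})_{i,j=0}^2$
must therefore vanish. There are two cases.

If $\omega_3$ and $\pi_4$ are even, $\delta=\pi_4-\omega_3$ is a nonzero
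constant. Then $\ell_0=\ell_2=\ell_4=\frac8{35}$, $\ell_1=\frac23\delta$,
$\ell_3=\frac25\delta$, and $\Delta=-\frac8{35}(\ell_1-\ell_3)^2\ne0$.

Otherwise $\omega_3=t^2+\alpha t+\beta$ and $\pi_4=t^2-\alpha t+\beta$ with
$\beta^2=\frac3{35}$ and $\alpha^2=\frac67+2\beta$. The odd moments vanish, and
\[
 \ell_{2k}=\frac8{35}+2\alpha\Big(\frac\beta{2k+1}-\frac1{2k+3}\Big),\qquad
 \Delta=\ell_2(\ell_0\ell_4-\ell_2^2).
\]
For the signs $(+,+)$, $(-,+)$, $(+,-)$, $(-,-)$ of $(\alpha,\beta)$, the two
factors of $\Delta$ are, to three decimals, $(-0.017,0.003)$, $(0.475,-0.085)$,
$(-0.082,-0.015)$ and $(0.539,0.096)$. Again $\Delta\ne0$. \qed

\subsection{Boundary methods}
\begin{lemma}\label{Lbd}
A standard method with order pair $(r,q)$, $r\le q$, nonsingular $K$ and
$c_s=1$ can be completed to a triplet with the same order pair.
\end{lemma}
{\bf Proof:}
Take $a=A\eins$ and $w=e_s$. For $X=A_0$ and for $X=A_N$, the conditions
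\eqref{OCb} have the form $XV_r=E$, $V_q\T X=G$ with given $E,G$. In both cases
Lemma~\ref{Lstruct} gives $V_q\T E=GV_r=V_q\T AV_r$, and this matrix is
injective. Moreover $G$ has rank $q$. This is clear for $A_0$. For $A_N$, the
equation $\xi(1)e_s=K\xi'(\cc)$ gives $s-1$ zeros of $\xi'$, hence $\xi'=0$ and
$\xi=0$.

Write $\R^s=\operatorname{ran}V_r\oplus\ker G\oplus{\cal W}$. Define $X$ on the
first summand by $XV_r=E$, on the second as an isomorphism onto $\ker V_q\T$,
and on a basis of ${\cal W}$ by any solutions of $V_q\T Xx=Gx$. Then
$V_q\T X=G$. If $Xx=0$, then $x\in\ker G$ and so $x=0$. \qed

\section{Boundedness of matrix families}\label{Sfam}
A family $S(\sigma)$, $\sigma\in\Sigma$, is called \emph{contractive} if
$\sup_\sigma\|S(\sigma)\|<1$ in some fixed operator norm. This property
survives uniformly small perturbations. A bounded block triangular family with
contractive diagonal blocks is contractive, as a scaling of the blocks shows.
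In particular, a zero row may be deleted together with the column of the same
index.

Let $\bar B(\sigma)=A^{-1}B(\sigma)$. We call the method \emph{strongly
zero-stable} on $\Sigma$ if, for some constant matrix $\Theta$,
\begin{align}\label{szs}
 \Theta\bar B(\sigma)\Theta^{-1}=\diag\big(1,S(\sigma)\big)
 \quad\text{with $S$ contractive.}
\end{align}
This is the property used for super-convergence in \cite[Section 4]{LS25} and
\cite[(23)]{LS26a}.

\begin{lemma}\label{Lgreen}
Consider a strongly zero-stable triplet with some order pair. There is a
$\gamma<1$ such that
\[
 G_{nk}:=A_n^{-1}B_nA_{n-1}^{-1}\cdots B_{k+1}A_k^{-1}
 =\eins\eins\T+O(\gamma^{n-k}),\qquad 0\le k\le n\le N.
\]
\end{lemma}
{\bf Proof:}
The order conditions for constants are
\begin{align}\label{pre}
 A_n\eins=B_n\eins,\qquad \eins\T A_n=\eins\T B_{n+1},\qquad 0\le n\le N.
\end{align}
So $\eins\eins\T A$ is the spectral projector of $\bar B(\sigma)$ for the
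eigenvalue one. By \eqref{szs}, a product of $j$ such matrices equals
$\eins\eins\T A+O(\gamma^j)$. This proves the claim for $n<N$, since
$\eins\T A_0=\eins\T A$. For $n=N$ use $A_N^{-1}B_N\eins=\eins$. \qed

The order conditions leave one block of $B(\sigma)$ free. The next lemma gives
a condition under which this block can stabilize the family, however large the
other blocks are.

\begin{lemma}\label{Lstab}
Let $D(\sigma)$, $L(\sigma)$ be bounded families of $k\times k$ matrices with
$D(\sigma)$ diagonal. Let $M\in\R^{k\times k}$ satisfy
$e_1\T ML(\sigma)\equiv0$. Then there is a constant nonsingular $W$ such that
\[
 \begin{pmatrix}0&DM\\ L&X\end{pmatrix}\quad\text{with}\quad X=WDM-LW^{-1}
\]
is contractive.
\end{lemma}
{\bf Proof:}
The change of variables $(x_1,x_2)\mapsto(x_1-W^{-1}x_2,\,W^{-1}x_2)$ turns the
matrix into
\[
 \begin{pmatrix}-W^{-1}L&0\\ W^{-1}L&DMW\end{pmatrix}.
\]
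Let ${\cal K}_j$ be the common kernel of the first $j$ rows of $M$.

If $e_1\T M=0$, then $\dim{\cal K}_j\ge k-j+1$. So we can choose independent
vectors $w_j\in{\cal K}_j$ in the order $j=k,\dots,1$. For
$W=\theta(w_1,\dots,w_k)$ the family $DMW$ is strictly lower triangular, and
$W^{-1}L$ is contractive for large $\theta$.

If $e_1\T M\ne0$, choose independent $w_j\in{\cal K}_j$ for $j=k-1,\dots,1$.
They form a basis of ${\cal K}_1$, which contains the range of every
$L(\sigma)$. Take $w_k\notin{\cal K}_1$ and
$W=(\theta w_1,\dots,\theta w_{k-1},\varepsilon w_k)$. Then $W^{-1}L$ does not
depend on $\varepsilon$ and is contractive for large $\theta$. With $\theta$
fixed, $DMW$ is strictly lower triangular up to $O(\varepsilon)$, hence
contractive for small $\varepsilon>0$. \qed

\section{Design of $s$-stage Peer triplets for variable stepsizes}\label{Sdes}
In this section $s\ge4$ and
\begin{align}\label{rq}
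 r=\lfloor s/2\rfloor+1,\qquad q=s+2-r.
\end{align}
Thus $q=r$ for even $s$ and $q=r+1$ for odd $s$. Now \eqref{presc} prescribes
exactly one entry above the diagonal of $\tilde A$, namely
$\tilde a_{r-1,r}$, and the two diagonal entries with indices $r-1$ and $r$.

\subsection{Nodes and weights}
\begin{lemma}\label{Lnodes}
There is a quadrature rule with $s$ distinct nodes in $[0,1]$, $c_s=1$ and
positive weights which is exact on $\Pi_{s+1}$ and satisfies
\begin{align}\label{nodecond}
 \langle\pi_{r-1},\omega_r\rangle=0,\qquad
 \frac{\langle\pi_i,\omega_i\rangle}{\omega'(c_i)}>0\quad(i=r-1,r).
\end{align}
\end{lemma}
{\bf Proof:}
For $s=4$ take the Lobatto rule in the order
$\cc\T=(\frac12-\frac{\sqrt5}{10},\frac12+\frac{\sqrt5}{10},0,1)$. Then
$\langle\pi_2,\omega_3\rangle=-\int_0^1(2t-1)(t^2-t+\frac15)\,dt=0$, and the two
quotients are $\frac56\sqrt5$ and $\frac16$.

Let $s\ge5$. We start from the Radau rule with nodes $0<x_1<\dots<x_q=1$,
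weights $b_j>0$ and monic node polynomial $R$. It is exact on
$\Pi_{2q-1}\supseteq\Pi_{s+1}$. Put $x_*=x_{q-r+1}$ and $b_*=b_{q-r+1}$. We add
$r-2$ nodes $\eta_l\in(x_*,1)$, at first with zero weights, and require
\begin{align}\label{bal}
 \vartheta:=b_q\omega'(1)=-b_*\omega'(x_*).
\end{align}
Since $R'(x_*)$ has the sign $(-1)^{r-1}$, this means
\[
 \sum_{l=1}^{r-2}\log\frac{\eta_l-x_*}{1-\eta_l}
 =\log\frac{b_qR'(1)}{b_*|R'(x_*)|}.
\]
For $s=5$ the solution $\eta_1\doteq0.530$ differs from the only Radau node
$x_3\doteq0.788$ in $(x_*,1)$. For $s\ge6$ there are at least two summands,
each ranging over $\R$. So there is a solution with all $s$ nodes distinct and
$\max\eta_l>x_{q-1}$.

We order the nodes as follows. The first $r-1$ positions hold the Radau nodes
other than $x_*$ and $1$, and for even $s$ also the largest $\eta_l$. The node
$c_{r-1}$ is this $\eta_l$ for even $s$, and $x_1$ for odd $s$. Then follow
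$c_r=x_*$, the remaining $\eta_l$, and $c_s=1$.

If $\xi(1)=0$ and $\deg\xi+\deg v\le s$, then
$\langle\xi,v\rangle=-\sum_jb_j\xi'(x_j)v(x_j)$. The polynomial $\omega_r$
vanishes at all Radau nodes except $x_*$ and $1$. With $c=c_{r-1}$ and its
present weight $b(c)$, we obtain from \eqref{bal}
\begin{align*}
 \langle\pi_{r-1},\omega_r\rangle&=-b_*\omega'(x_*)-b_q\omega'(1)=0,\\
 \frac{\langle\pi_r,\omega_r\rangle}{\omega'(x_*)}
 &=b_*\Big(\frac1{1-x_*}+\sum_{l>r}\frac1{c_l-x_*}\Big)>0,\\
 \frac{\langle\pi_{r-1},\omega_{r-1}\rangle}{\omega'(c)}
 &=\frac{\vartheta(1-x_*)}{(x_*-c)(1-c)\,\omega'(c)}
 +b(c)\sum_{l\ge r}\frac1{c_l-c}.
\end{align*}
Here $\vartheta>0$. For even $s$, $c$ is the second largest node, so
$\omega'(c)<0$, $c>x_*$ and $b(c)=0$. For odd $s$, $c$ is the smallest node and
$\omega'(c)>0$. The last line is positive in both cases.

Finally give each $\eta_l$ the weight $\varepsilon$. We regard exactness on
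$\Pi_{2q-1}$ and $\langle\pi_{r-1},\omega_r\rangle=0$ as $2q$ equations for
$x_1,\dots,x_{q-1}$, $b_1,\dots,b_q$ and $\eta_1$. At $\varepsilon=0$ the
Jacobian is block triangular. One diagonal block is a confluent Vandermonde
matrix with nonzero column factors. The other is
\[
 \partial_{\eta_1}\langle\pi_{r-1},\omega_r\rangle
 =\vartheta\Big(\frac1{\eta_1-x_*}+\frac1{1-\eta_1}\Big)>0.
\]
The implicit function theorem gives a solution for small $\varepsilon>0$, and
all strict inequalities persist. \qed

\subsection{Triplets for any bounded range of stepsize ratios}
\begin{theorem}\label{Tex}
For every $s\ge4$ and every interval $\Sigma$ there is an $s$-stage triplet
with the order pair \eqref{rq} and $\nu=s+1$ which is strongly zero-stable on
$\Sigma$. Its nodes lie in $[0,1]$, and $K$ and $A$ have positive diagonals.
\end{theorem}
{\bf Proof:}
By Lemma~\ref{Lbd} it suffices to construct the standard method. We take $\cc$
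and $K$ from Lemma~\ref{Lnodes}.

\emph{Step 1: the matrix $A$.}
By \eqref{nodecond}, the entries \eqref{presc} can be completed to a lower
triangular $\tilde A$ with $\tilde a_{ii}/\omega'(c_i)>0$ for all $i$. This
defines a lower triangular $A$ with positive diagonal satisfying \eqref{dG}.
For $1\le i<q$ and $v\in\Pi_r$,
\[
 m_i\T v(\cc)=\langle(t-1)^i,v\rangle+\int_0^1i(t-1)^{i-1}v\,dt=0.
\]
Since $c_s=1$, the last component of $m_1$ is $\kappa_s$, and that of $m_2$ is
zero. We subtract $m_2\T/(1-c_{s-1})^2$ from row $s-1$ of $A$. This preserves
triangularity and \eqref{dG}, and the new matrix has $m_2=0$. The only diagonal
entry affected becomes $2\kappa_{s-1}/(1-c_{s-1})>0$. We keep the names $A$ and
$m_i$ for the new quantities and put
\[
 A_\tau=A+\tau e_sm_1\T,\qquad\tau>0.
\]
This matrix is again lower triangular with positive diagonal. It satisfies
\eqref{dG} and has the same $m_i$ for $i\ge1$. Also
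\begin{align}\label{SM}
 A_\tau^{-1}=A^{-1}-\frac{\tau\,e_sm_1\T A^{-1}}{a_{ss}+\tau\kappa_s},\qquad
 m_1\T A_\tau^{-1}=\frac{a_{ss}\,m_1\T A^{-1}}{a_{ss}+\tau\kappa_s}.
\end{align}
The standard method will use $A_\tau$ with a large $\tau$.

\emph{Step 2: the matrix $B(\sigma)$.}
Let the $q-2$ rows of $Q$ be a basis of the left kernel of $V_r$, with first
row $m_1\T$. Write $m_i\T=M_iQ$ for $1\le i<q$, so that $M_1=e_1\T$ and
$M_2=0$. Let $M$ have the rows $M_1,\dots,M_{r-1}$, and let
$D=\diag(\sigma^{-1},\dots,\sigma^{1-r})$. The matrix
\[
 \Theta=\begin{pmatrix}V_r\T A_\tau\\ Q\end{pmatrix}
\]
is nonsingular because $V_r\T A_\tau V_r$ is. In blocks of sizes $1$, $r-1$,
$q-2$ we have $\Theta\eins=(1,0,0)$ and $\Theta(\cc-\eins)^j=(0,k_j,0)$ for
$1\le j<r$. The vectors $k_j=(\langle t^i,(t-1)^j\rangle)_{i=1}^{r-1}$ form a
basis that does not depend on $\tau$. Define $L_\tau(\sigma)$ by
\[
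 L_\tau k_j=-j\sigma^jQA_\tau^{-1}K\cc^{j-1},\qquad 1\le j<r,
\]
and, with a block $X_\tau(\sigma)$ still to be chosen,
\[
 S_\tau=\begin{pmatrix}0&DM\\ L_\tau&X_\tau\end{pmatrix},\qquad
 B(\sigma)=A_\tau\Theta^{-1}\diag\big(1,S_\tau(\sigma)\big)\Theta.
\]
Then \eqref{OCf} holds, since $V_r\T(A_\tau\cc^j-jK\cc^{j-1})=0$ for
$1\le j<r$ by \eqref{dG}. The rows of $V_r\T B(\sigma)$ are $\eins\T A_\tau$ and
$\sigma^{-i}M_iQ$. So \eqref{OCa} holds for $i<r$.

\emph{Step 3: stability in the limit.}
By \eqref{SM}, $L_\tau$ converges uniformly on $\Sigma$ as $\tau\to\infty$, and
its limit $L$ has a zero first row. We choose $X$ such that
$S=\big(\begin{smallmatrix}0&DM\\ L&X\end{smallmatrix}\big)$ is contractive.

For even $s$, delete the zero row belonging to $M_2$, and its column. All four
blocks then have size $r-2$. Lemma~\ref{Lstab} applies because
$M_1L=e_1\T L=0$.

For odd $s$, let the first row and column of $X$ vanish. The first row of
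$(L,X)$ is then zero, and we delete it with its column. The row belonging to
$M_1=e_1\T$ has now become zero and is deleted in the same way. Again all
blocks have size $r-2$. Lemma~\ref{Lstab} applies because the first remaining
row of $M$ comes from $M_2=0$.

\emph{Step 4: finite $\tau$.}
For even $s$ all order conditions are satisfied, and we take $X_\tau=X$.

For odd $s$, condition \eqref{OCa} with $i=r$ remains. Let
$\hat\xi=\sum_i\alpha_it^i$ be the monic polynomial of degree $r$ with
$\langle\hat\xi,v\rangle=0$ for all $v\in\Pi_r$. The choice $v=1$ gives
$\alpha_0=0$. The choice $v=\hat\xi'$ gives
$\hat\xi(1)\hat\xi'(1)=\int_0^1(\hat\xi')^2dt$, so $\hat\xi(1)\ne0$. By \eqref{dG}
there is a row vector $l_0$ such that
\[
 \hat\xi(\cc)\T A_\tau=l_\tau Q,\qquad l_\tau=l_0+\tau\hat\xi(1)e_1\T.
\]
Given the conditions for $i<r$, the missing one is
$\hat\xi(\cc)\T B(\sigma)=\sum_i\alpha_i\sigma^{-i}m_i\T$. It is equivalent to
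\[
 l_\tau L_\tau=0,\qquad
 l_\tau X_\tau=\hat m:=\sum_{i=1}^r\alpha_i\sigma^{-i}M_i.
\]
The first equation holds because
$l_\tau L_\tau k_j=-j\sigma^j\hat\xi(\cc)\T K\cc^{j-1}
=-\sigma^j\langle\hat\xi,t^j\rangle=0$.
Since $e_1\T X=0$, the second one is solved for large $\tau$ by
\[
 X_\tau=X+\frac{e_1(\hat m-l_0X)}{l_0e_1+\tau\hat\xi(1)}.
\]
In both cases $S_\tau\to S$ uniformly on $\Sigma$, so \eqref{szs} holds for
large $\tau$. The quadrature rule is exact on $\Pi_{s+1}=\Pi_{r+q-1}$, which
gives $\nu=s+1$. \qed

\subsection{A four-stage triplet of order five}\label{Sex}
For a moderate interval $\Sigma$ and $s=4$ no large parameters are needed. Let
$\theta=\sqrt5$ and
\[
 \cc=\begin{pmatrix}\frac12-\frac\theta{10}\\[1mm]\frac12+\frac\theta{10}\\0\\1\end{pmatrix},\quad
 K=\frac{\diag(5,5,1,1)}{12},\quad
 A=\frac16\begin{pmatrix}5\theta&0&0&0\\-10\theta&5\theta&0&0\\
 2\theta-5&5-2\theta&1&0\\5+3\theta&-5-3\theta&-1&6\end{pmatrix}.
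\]
Put $x=(1,1,-5,0)\T$ and $\tilde x=-5(\cc-\eins)^2-\frac52(\cc-\eins)$.
We define $B=A\bar B$ on a basis by
\[
 \bar B\eins=\eins,\quad
 \bar B(\cc-\eins)=\frac{5-2\theta}{10}\,\sigma x,\quad
 \bar B(\cc-\eins)^2=\frac{2-\theta}5\,\sigma^2x,\quad
 \bar Bx=\sigma^{-1}\tilde x.
\]
One finds $m_0=e_4$, $m_1=\frac1{12}(\theta,-\theta,-1,1)\T$, $m_2=0$,
$V_3\T m_1=0$, and
\[
 Ax=10m_1,\quad A\cc-K\eins=(5-2\theta)m_1,\quad
 A\cc^2-2K\cc=(4-2\theta)m_1,\quad V_3\T A\tilde x=\tfrac5{12}e_2.
\]
These relations give \eqref{OCf} and \eqref{OCa} with $r=q=3$. The Lobatto rule
yields $\nu=5$, and Lemma~\ref{Lbd} provides the boundary methods.

On the invariant subspace spanned by $\cc-\eins$, $\tilde x$ and $x$, the range
of $\bar B$ lies in the span of $x$ and $\tilde x$. We have
$\bar B\tilde x=L(\sigma)x$ with
$L(\sigma)=(\theta-2)\sigma^2-\frac14(5-2\theta)\sigma$. On
$\Sigma=[0.55,1.8]$, $\max|L|\cdot\max\sigma^{-1}\le0.53/0.55<1$, so the method
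is strongly zero-stable there.

For $y'=\lambda y$ on a uniform grid put $\eta=-h\lambda$. Then
$\det\big(\zeta(A+\eta K)-B(1)\big)$ equals
$\zeta(d_0\zeta^3+d_1\zeta^2+d_2\zeta+d_3)\det K$, where
\begin{align*}
 d_0&=(\eta+2\theta)^2(\eta+2)(\eta+12),\\
 d_1&=-480+(376-120\theta)\eta+(116\theta-92)\eta^2+(56\theta-126)\eta^3,\\
 d_2&=1560-720\theta+(1024-528\theta)\eta+(684-292\theta)\eta^2,\\
 d_3&=720\theta-1560+(360-168\theta)\eta.
\end{align*}
For $\eta>0$, comparison of coefficients shows $d_0+d_2>|d_1+d_3|$,
$|d_1|\le d_0$, $|d_2|\le d_0/3$ and $|d_3|\le d_0/9$. Hence also
$d_0^2-d_3^2>|d_0d_2-d_1d_3|$, and the Schur--Cohn criterion places all roots
in $|\zeta|<1$. So the method is stable on the whole negative real axis.
Its stability matrix vanishes at infinity because $K$ is nonsingular.

\section{Convergence}\label{Sconv}
Let $\mu=\min\{r,q\}$. From a solution of \eqref{scheme} we form the grid values
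\[
 z_n=(y_n,p_n),\qquad y_n=\eins\T B_nY_{n-1},\quad p_n=\eins\T B_n\T P_n,
 \qquad 0\le n\le N+1.
\]
Thus $y_0$ is the initial value, $y_{N+1}=w\T Y_N$ is the usual approximation
of $y(T)$, and $p_{N+1}=\psi(y_{N+1})$. By \eqref{pre},
\begin{align}\label{RK}
 z_{n+1}=z_n+h_n\sum_i\kappa_iF(Z_{ni}).
\end{align}
With the Lagrange polynomials ${\cal L}_i$ of the nodes, we define the dense
output
\begin{align}\label{dense}
 \tilde z(t_n+\theta h_n)=z_n+h_n\sum_iF(Z_{ni})\int_0^\theta{\cal L}_i(t)\,dt,
 \qquad 0\le\theta<1,
\end{align}
and $\tilde z(T)=z_{N+1}$. It uses only available function values.

Let $D_0=I$ and $D_{j+1}=\partial_FD_j-F'D_j$, where $\partial_F$ is the
derivative along the vector field $F$. The corrected grid values are
$\hat z_0=z_0$, $\hat z_{N+1}=z_{N+1}$ and
\begin{align}\label{corr}
 \hat z_n=z_n+\sum_{j=1}^{\nu-\mu-1}\frac1{j!}D_j(z_n)
 \begin{pmatrix}h_n^j\,(\cc^j)\T B_nY_{n-1}\\[1mm]
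 h_{n-1}^j\big((\cc-\eins)^j\big)\T B_n\T P_n\end{pmatrix},\qquad 1\le n\le N.
\end{align}
The correction is explicit and involves only the two steps adjacent to $t_n$.
It is empty for $\mu=3$, $\nu=4$. For the triplet of Section~\ref{Sex} it is
one product of $D_1=-F'$ with a vector.

\begin{theorem}\label{Tconv}
Let the triplet have an order pair $(r,q)$ with $|r-q|\le1$ and be strongly
zero-stable on $\Sigma$. Let (A1) and (A2) hold with $\nu$ from \eqref{nu}.
Then there are $H_0,\varepsilon_0>0$ such that, on every grid with
$\sigma_n\in\Sigma$ and $H\le H_0$, the scheme \eqref{scheme} has exactly one
solution with $\max_n\|Z_n-[z]_n\|\le\varepsilon_0$. It satisfies:
\begin{itemize}
\item[a)] $Y_n-[y]_n=O(H^r)$ and $P_n-[p]_n=O(H^q)$;
\item[b)] $y_{N+1}-y(T)$, $C(y_{N+1})-C(y(T))$ and $p_0-p(0)$ are $O(H^\nu)$;
\item[c)] $\tilde z(t)-z(t)=O(H^{\min\{\nu,\mu+1\}})$ uniformly on $[0,T]$;
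\item[d)] $\hat z_n-z(t_n)=O(H^\nu)$ for $0\le n\le N+1$.
\end{itemize}
If $u(y,p)$ is Lipschitz continuous, the controls $u(\tilde z(t))$ and
$u(\hat z_n)$ have the orders in c) and d).
\end{theorem}
{\bf Proof:}
We use maximum norms, and we note that
\begin{align}\label{ineq}
 \max\{r,q\}\le\nu\le2\mu,\qquad \max\{r,q\}\le\mu+1\le2\mu-1.
\end{align}
Let $\Psi'=J\Psi$, $\Psi(0)=I$. By (A2), every $x\in\R^{2m}$ with $x^y=0$
satisfies
\begin{align}\label{shoot}
 \|x\|\le\text{const}\cdot\big\|(\Psi(T)x)^p-\psi'(y(T))(\Psi(T)x)^y\big\|.
\end{align}

\emph{Step 1: consistency.}
Solving the two recursions in \eqref{scheme} gives the equivalent equation
$Z=\TT(Z)$, where
\[
 \TT(Z)_n^Y=\eins y_0+\sum_{k\le n}h_kG_{nk}Kg(Z_k),\qquad
 \TT(Z)_n^P=\eins\psi(w\T Y_N)-\sum_{k\ge n}h_kG_{kn}\T K\phi(Z_k).
\]
Let ${\bf z}=([z]_n)_{n=0}^N$. By Lemma~\ref{Lgreen},
\[
 ({\bf z}-\TT({\bf z}))_n^Y=\sum_{k\le n}G_{nk}\rho_k(y)
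 =\eins\sum_{k\le n}\eins\T\rho_k(y)+O(H^r).
\]
The last sum telescopes by \eqref{pre}. It equals
\[
 \eins\T B_{n+1}[y]_n-y_0-\sum_{k\le n}h_k\eins\T K[y']_k=O(H^r+H^\nu),
\]
where we used \eqref{flux} and the order of the quadrature rule. The adjoint
part is treated in the same way, with the additional term
$p(T)-\psi(w\T[y]_N)=O(H^r)$. Hence ${\bf z}-\TT({\bf z})=O(H^\mu)$.

\emph{Step 2: stability and existence.}
Let $E-\TT'({\bf z})E=R$ and $\beta=\|R\|+H\|E\|$. Define $\eta_n\in\R^{2m}$ by
\[
 \eta_{n+1}=\eta_n+h_n\sum_i\kappa_iJ(t_{ni})E_{ni},\qquad
 \eta_0^y=0,\quad\eta_{N+1}^p=\psi'(y(T))\,w\T E_N^Y.
\]
Then $\eta_n=O(\|E\|)$, and Lemma~\ref{Lgreen} gives $E_{ni}=\eta_n+O(\beta)$.
So $\eta_{n+1}=(I+h_nJ(t_n))\eta_n+O(h_n\beta)$, that is,
\[
 \Psi(t_{n+1})^{-1}\eta_{n+1}-\Psi(t_n)^{-1}\eta_n=O(h_n\beta).
\]
Summation yields $\eta_n=\Psi(t_n)\eta_0+O(\beta)$. Also
$\eta_{N+1}^p-\psi'(y(T))\eta_{N+1}^y=O(\beta)$, since $w\T\eins=1$. By
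\eqref{shoot}, $\eta_0=O(\beta)$ and hence $\|E\|=O(\beta)$. For small $H$ this
bounds $(I-\TT'({\bf z}))^{-1}$ uniformly.

The derivative $\TT'$ is Lipschitz continuous near ${\bf z}$, uniformly in the
grid. Therefore the map $Z\mapsto Z-(I-\TT'({\bf z}))^{-1}(Z-\TT(Z))$ has
Lipschitz constant at most $\frac12$ on a ball of fixed radius $\varepsilon_0$
about ${\bf z}$. It moves the centre by $O(H^\mu)$. Banach's theorem gives
existence, uniqueness and
\begin{align}\label{first}
 \check Z_n:=Z_n-[z]_n=O(H^\mu),\qquad \epsilon_n:=z_n-z(t_n)=O(H^\mu).
\end{align}

\emph{Step 3: an almost conserved quantity.}
Write $\Psi^{-1}=(\xi,\chi)$ with blocks of size $2m\times m$. Products such as
$[\xi]_n\T X$ now mean $\sum_i\xi(t_{ni})X_i$, and Lemma~\ref{Ltel} is applied
entry by entry. For $0\le n\le N+1$ define
\[
 \II_n=[\xi]_n\T d_n+[\chi]_{n-1}\T d_n^\dagger,\qquad
 d_n=B_n\big(Y_{n-1}-[T_n^ry]_{n-1}\big),\quad
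 d_n^\dagger=B_n\T\big(P_n-[T_n^qp]_n\big).
\]
The vectors $d_n,d_n^\dagger$ are $O(H^\mu)$, and
$(\eins\T d_n,\eins\T d_n^\dagger)=\epsilon_n$ by \eqref{flux}. Since $d_0=0$,
$d_{N+1}^\dagger=w\epsilon_{N+1}^p$ and $[\chi]_N\T w=\chi(T)+O(H^r)$, we have
\begin{align}\label{Ieps}
 \II_n=\Psi(t_n)^{-1}\epsilon_n+O(H^{\mu+1}),\qquad
 \II_0=\epsilon_0,\qquad
 \II_{N+1}=\Psi(T)^{-1}\epsilon_{N+1}+O(H^{2\mu}).
\end{align}
Put $(\Delta_n^g,\Delta_n^\phi)=F(Z_n)-F([z]_n)$, $\check Y_{-1}=0$ and
$\check P_{N+1}=\epsilon_{N+1}^p$. The error equations are
\begin{align}\label{erreq}
 A_n\check Y_n-B_n\check Y_{n-1}=h_nK\Delta_n^g-\rho_n(y),\qquad
 A_n\T\check P_n-B_{n+1}\T\check P_{n+1}=-h_nK\Delta_n^\phi-\rho_n^\dagger(p).
\end{align}
We multiply them by $[\xi]_n\T$ and $[\chi]_n\T$ and eliminate $A_n$ with the
definitions of $\rho_n^\dagger(\xi)$ and $\rho_n(\chi)$. This gives
\begin{align*}
 &[\xi]_{n+1}\T B_{n+1}\check Y_n-[\xi]_n\T B_n\check Y_{n-1}+[\xi]_n\T\rho_n(y)\\
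 &\hspace{3cm}=h_n\big([\xi]_n\T K\Delta_n^g+[\xi']_n\T K\check Y_n\big)
 -\rho_n^\dagger(\xi)\T\check Y_n,\\
 &[\chi]_n\T B_{n+1}\T\check P_{n+1}-[\chi]_{n-1}\T B_n\T\check P_n
 -[\chi]_n\T\rho_n^\dagger(p)\\
 &\hspace{3cm}=h_n\big([\chi]_n\T K\Delta_n^\phi+[\chi']_n\T K\check P_n\big)
 +\rho_n(\chi)\T\check P_n.
\end{align*}
By Lemma~\ref{Ltel}, the left-hand sides add up to
$\II_{n+1}-\II_n+O(h_n^{\nu+1})$. As $(\Psi^{-1})'=-\Psi^{-1}J$, the terms
containing $K$ add up to
\[
 h_n\sum_i\kappa_i\Psi(t_{ni})^{-1}
 \big(F(Z_{ni})-F(z(t_{ni}))-J(t_{ni})\check Z_{ni}\big)=O(h_nH^{2\mu}).
\]
Since $2\mu\ge\nu$, we conclude that
\begin{align}\label{cons}
 \II_{n+1}-\II_n=O(h_n\delta),\qquad
 \delta:=H^\nu+H^{q-1}\|\check Y\|+H^{r-1}\|\check P\|.
\end{align}
Summation and \eqref{Ieps} give $\epsilon_{N+1}=\Psi(T)\epsilon_0+O(\delta)$.
The boundary conditions give $\epsilon_0^y=0$ and
$\epsilon_{N+1}^p-\psi'(y(T))\epsilon_{N+1}^y=O(H^{2\mu})$. Now \eqref{shoot}
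shows that $\epsilon_0=O(\delta)$, and so
\begin{align}\label{delta}
 \epsilon_0,\ \epsilon_{N+1},\ \II_n=O(\delta),\qquad
 \epsilon_n=O(\delta+H^{\mu+1}).
\end{align}

\emph{Step 4: assertions a) to c).}
By \eqref{first}, $\delta=O(H^\nu+H^{2\mu-1})$. So
$\epsilon_n=O(H^{\max\{r,q\}})$ by \eqref{delta} and \eqref{ineq}. From
\eqref{erreq} and Lemma~\ref{Lgreen},
\[
 \check Y_n=\sum_{k\le n}G_{nk}\big(h_kK\Delta_k^g-\rho_k(y)\big)
 =\eins x_n+O(H^r)
\]
with some $x_n\in\R^m$. Multiplication by $\eins\T B_{n+1}$ and \eqref{flux}
give $x_n=\epsilon_{n+1}^y+O(H^r)=O(H^r)$. In the same way
$\check P_n=\eins\epsilon_n^p+O(H^q)=O(H^q)$. This proves a), and a) implies
$\delta=O(H^\nu)$. Now b) follows from \eqref{delta}. The interpolation
polynomial of the $F(Z_{ni})$ differs from $z'$ by $O(H^\mu)$ on
$[t_n,t_{n+1}]$. Hence $\tilde z-z=\epsilon_n+O(H^{\mu+1})$ there, which
gives c).

\emph{Step 5: assertion d).}
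By induction, $(\Psi^{-1})^{(j)}(t)=\Psi(t)^{-1}D_j(z(t))$. We expand $\xi$ and
$\chi$ in $\II_n$ about $t_n$ with remainder $O(H^{\nu-\mu})$ and obtain, for
$1\le n\le N$,
\[
 \Psi(t_n)\II_n=\epsilon_n+\sum_{j=1}^{\nu-\mu-1}\frac1{j!}D_j(z(t_n))
 \begin{pmatrix}h_n^j(\cc^j)\T d_n\\[1mm]
 h_{n-1}^j((\cc-\eins)^j)\T d_n^\dagger\end{pmatrix}+O(H^\nu).
\]
Replacing $z(t_n)$ by $z_n$ in $D_j$ causes an error $O(H^{2\mu})$. Since
$1\le j<\mu$, the Taylor polynomials contained in $d_n$ and $d_n^\dagger$ drop
out by \eqref{flux}. So the right-hand side is $\hat z_n-z(t_n)+O(H^\nu)$.
The left-hand side is $O(H^\nu)$ by \eqref{delta}. \qed

\begin{corol}\label{Cmain}
Let (A1) and (A2) hold.\\
a) For every $s\ge4$ and every $\Sigma$, the triplet of Theorem~\ref{Tex} has
order $s+1$ in the sense of Theorem~\ref{Tconv} b), d) on all grids with
$\sigma_n\in\Sigma$. The triplet of Section~\ref{Sex} has order five in this
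sense for $\sigma_n\in[0.55,1.8]$.\\
b) For every triplet with $r=q=3$ which is strongly zero-stable on $\Sigma$,
the dense output \eqref{dense} has order four, uniformly in $t$, on all grids
with $\sigma_n\in\Sigma$.
\end{corol}
Part b) covers \texttt{AP4o33vg} and \texttt{AP4o33vs} from \cite{LS25} and
their variants in \cite{LS26a}. It is compatible with the third order observed
in \cite{LS25}, where the errors of the stage values were measured.

\begin{remark}\label{Rfull}\rm
For $r=q=3$, \cite{LS25} also admits full matrices $K_0,K_N$, as in
\texttt{AP4o43vs} and \texttt{AP4o33va}. Let their column sums $k_i$ be
nonzero. The adjoint increment in these two steps is then
$(k_i\phi(Y_{ni},\tilde P_{ni}))_i$ with $\tilde P_{ni}=(K_n\T P_n)_i/k_i$.
The residuals use $K_n$ and $K_n\T$, and one also requires
$w\T V_3=\eins\T$ and $\cc\T K_n=\eins\T K_n\diag(c_i)$.
Corollary~\ref{Cmain}~b) remains true in this setting.

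To see this, let $k_{ij}=(\cc^i)\T K_n\cc^j$. Eliminating $A_n$ from the order
conditions gives $k_{00}=2k_{01}=1$ and $2k_{11}+k_{02}=k_{20}+2k_{11}=1$.
The additional condition gives $k_{10}=k_{01}$ and $k_{11}=k_{02}$. Thus
$k_{20}=k_{02}=\frac13$. The same elimination gives
$(\cc^i)\T a=1-ik_{i-1,0}=0$ for $i=1,2$, so \eqref{flux} still holds.
Steps 1 and 2 carry over, because the two boundary steps contribute $O(H^3)$ to
the defect and change $\TT'$ by $O(H)$. Next,
\[
 \tilde P_{ni}=p(t_{ni})+h_n^2\vartheta_ip''(t_n)+O(H^3),\qquad
 \sum_ik_i\vartheta_i=\tfrac12(k_{20}-k_{02})=0,
\]
with constants $\vartheta_i$, and the rule $(c_i,k_i)$ is exact on $\Pi_3$. So
the analogue of \eqref{RK} gives $\epsilon_{n+1}-\epsilon_n=O(H^4)$ for
$n=0,N$. By \eqref{Ieps}, $\II_{n+1}-\II_n=O(H^4)$ in these two steps, which
suffices for the summation of \eqref{cons} with $\nu=4$.
\end{remark}

\section{Summary}\label{Ssum}
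With a fixed triangular matrix $A$ and fixed nonzero weights, the local orders
of a variable-stepsize Peer triplet satisfy $r+q\le s+2$. Hence the choice
$r=q=s-1$ ends at four stages. The accuracy of the triplet is nevertheless
governed by the sum $r+q$. For every $s\ge4$ and every compact range of positive
stepsize ratios, the bound is attained by a strongly zero-stable triplet with
positive weights. For smooth problems with a nonsingular linearization, this
triplet has order $s+1$ at the end points and, after a local correction, at all
grid points. We have not determined whether these triplets can be made
$A(\alpha)$-stable for all $s$, or how much of the additional order is uniform
in the stiffness.

\begin{thebibliography}{99}
\bibitem{BZ} P.D. Boom, D.W. Zingg. High-order implicit time-marching methods
 based on generalized summation-by-parts operators. arXiv:1410.0201, 2014.
\bibitem{Bu64} J.C. Butcher. Implicit Runge--Kutta processes.
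 \emph{Math. Comp.} 18:50--64, 1964.
\bibitem{Bu69} J.C. Butcher. The effective order of Runge--Kutta methods.
 In \emph{Lecture Notes in Math.} 109, Springer, 1969.
\bibitem{DD} J. Douglas, T. Dupont. Galerkin approximations for the two point
 boundary problem using continuous, piecewise polynomial spaces.
 \emph{Numer. Math.} 22:99--109, 1974.
\bibitem{Ha} W.W. Hager. Runge--Kutta methods in optimal control and the
 transformed adjoint system. \emph{Numer. Math.} 87:247--282, 2000.
\bibitem{HZ} J.E. Hicken, D.W. Zingg. Superconvergent functional estimates from
 summation-by-parts finite-difference discretizations.
 \emph{SIAM J. Sci. Comput.} 33:893--922, 2011.
\bibitem{Ke} H.B. Keller. Approximation methods for nonlinear problems with
 application to two-point boundary value problems.
 \emph{Math. Comp.} 29:464--474, 1975.
\bibitem{LS22} J. Lang, B.A. Schmitt. Implicit A-stable Peer triplets for ODE
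 constrained optimal control problems. \emph{Algorithms} 15:310, 2022.
\bibitem{LS24} J. Lang, B.A. Schmitt. Implicit Peer triplets in gradient-based
 solution algorithms for ODE constrained optimal control.
 \emph{J. Optim. Theory Appl.} 203:985--1026, 2024.
\bibitem{LS25} J. Lang, B.A. Schmitt. Variable-stepsize implicit Peer triplets
 in ODE constrained optimal control. \emph{J. Comput. Appl. Math.} 460, 2025.
 Numbering as in arXiv:2404.13716.
\bibitem{LS26a} J. Lang, B.A. Schmitt. Implicit third-order Peer triplets with
 variable stepsizes for gradient-based solutions in large-scale ODE-constrained
 optimal control. arXiv:2509.11684, 2025.
\bibitem{LS26b} J. Lang, B.A. Schmitt. Stiff norm estimates for
 variable-stepsize Peer two-step methods. arXiv:2608.26913, 2026.
\end{thebibliography}
\end{document}
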